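# THE EXACT $K\times M$ GEOMETRY OF SURVIVAL LEARNING: SHARP ADAPTIVE RISK FOR ALL SMOOTHNESS LEVELS AND ALL $d=o(n)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider right-censored data with log-hazard $a(t)+b(t)^\top Z$, where $Z\in\mathbb R^d$ and the baseline $a$ and effects $b$ have Sobolev regularities $r$ and $s$. Anonymous (2027) showed that the minimax excess log-loss has order $n^{-2r/(2r+1)}+(d/n)^{2s/(2s+1)}$ when $r\le1$, $s\ge r$ and the log-hazard is bounded. We determine this risk up to a factor $1+o(1)$, for all $r,s>0$ and all $d=o(n)$. The result needs a moment condition on $|Z|^2/d$ and allows unbounded log-hazards, so it covers Gaussian covariates. One estimator attains the exact risk without knowing the regularities, the radii, the covariate law or the censoring law. The risk is an explicit minimum over a resolution $K$ and a flexibility $M$, in which a spectral integral of the event information replaces the parameter count $K+Md$. It separates into two Pinsker-type terms when $r\ne s$ or $d\to\infty$, and it can fail to separate otherwise.

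## 1 INTRODUCTION

A survival model with time-varying effects has to learn a baseline curve and $d$ effect curves from the same censored sample. Anonymous (2027) assigns $K$ intervals to the baseline and $M$ cosine modes to the effects. Theorem 3 of that paper bounds the excess log-loss by a multiple of $K^{-2r}+M^{-2s}+(K+Md)/n$. Its Corollary 5 identifies the minimax order
$$\rho_n=n^{-2r/(2r+1)}+(d/n)^{2s/(2s+1)}$$
and attains it by validation.

Three questions remain. The constant is unspecified, so the bound does not say how censoring or correlation between covariates changes the attainable risk. The regularities are restricted to $r\le 1$ and $s\ge r$, so the guarantee is never better than $n^{-2/3}$. Finally, the log-hazard must be bounded, which for Gaussian covariates forces $b=0$.

We resolve all three. The exact form of the rectangular bound is
$$\frac12\Big\{\underbrace{\frac{E_a}{(\pi K)^{2r}}}_{\text{baseline bias}}+\underbrace{\frac{E_b}{(\pi M)^{2s}}}_{\text{effect bias}}+\underbrace{\frac{q_\vartheta(K,M)}{n}}_{\text{estimation}}\Big\},$$
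where $E_a,E_b$ are Sobolev energies and $q_\vartheta$ is the effective dimension in Eq. (4).

The main obstacle is that the loss is not uniformly quadratic. Rough functions can have spikes of fixed height. Moreover, $d/n$ may vanish so slowly that the empirical information matrix is singular. We therefore construct a pilot estimator whose large errors contribute only $o(\rho_n)$, and we use the estimated information only through its action on independent vectors.

The paper makes four contributions:

- An oracle bound with exact constants, for one fully data-driven estimator (Theorem 1).
- A matching lower bound, which gives the exact adaptive minimax risk (Theorem 2).
- A closed form for the constant, and a description of when the two axes interact (Proposition 3).
- The adaptive rate $\rho_n$ for all $r,s>0$ under no assumption beyond those of Anonymous (2027) (Proposition 4).

## 2 Background and Related Work

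### 2.1 The model and its risk

We observe $n$ independent copies of $O=(Y,\Delta,Z)$, where $Y=\min(T,T_c,1)$ and $\Delta=\mathbf 1\{T\le\min(T_c,1)\}$. The event time $T$ and censoring time $T_c$ are independent given $Z$. With $X=(1,Z^\top)^\top$ and $\vartheta=(a,b)$, the log-hazard is $\eta_\vartheta(t,Z)=\vartheta(t)^\top X$. Put
$$G(t\mid Z)=\Pr(T_c\ge t\mid Z),\qquad W_\vartheta=G\exp\Big(-\int_0^te^{\eta_\vartheta}\Big),\qquad \mu_\vartheta=W_\vartheta e^{\eta_\vartheta}.$$
Write $\langle f\rangle=\mathbb E_Z\int_0^1f(t,Z)\,dt$, holding any dependence of $f$ on the sample fixed. Conditional independence gives
$$\mathbb E\int_0^Yf(t,Z)\,dt=\langle W_\vartheta f\rangle,\qquad \mathbb E\,\Delta f(Y,Z)=\langle\mu_\vartheta f\rangle.\tag{1}$$
Hence the right-censored negative log-likelihood $\ell(\eta;O)=\int_0^Ye^{\eta}dt-\Delta\eta(Y,Z)$ has excess risk
$$\mathcal E_\vartheta(\eta)=\langle\mu_\vartheta\,\psi(\eta-\eta_\vartheta)\rangle,\qquad\psi(u)=e^u-1-u.\tag{2}$$

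Let $\phi_0=1$ and $\phi_j(t)=\sqrt2\cos(\pi jt)$. For scalar or vector $f=\sum_jf_j\phi_j$, set $|f|_r^2=\sum_j(\pi j)^{2r}|f_j|^2$ and $f_{>L}=\sum_{j>L}f_j\phi_j$. The parameter class is
$$\Theta_n=\{(a,b):|a|_r\le R_a,\ |b|_s\le R_b,\ (a(t),b(t))\in\mathcal C_n\text{ for a.e. }t\}.$$
The *envelope* $\mathcal C_n\subset\mathbb R^{1+d}$ is closed and convex and contains $0$. The numbers $r,s,R_a,R_b>0$ are fixed. The dimension $1\le d=o(n)$, the law of $Z$ and $G$ may change with $n$.

### 2.2 Rates and exact constants

Estimation of time-varying Cox coefficients goes back to Zucker & Karr (1990) and Murphy & Sen (1991). Honda & Yabe (2017) give rates with many covariates. Comte et al. (2011) give adaptive rates for conditional intensities, and Klopp & Pensky (2015) give minimax rates for sparse varying-coefficient regression. Like Anonymous (2027), these works do not identify the minimax constant.

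Exact constants originate with Pinsker (1980), and their adaptive attainment with Efromovich & Pinsker (1984). The closest survival results are those of Efromovich (2016; 2024). They concern integrated squared error for a hazard, or for a nonparametric conditional hazard with a fixed number of covariates. Xu & Liang (2010) treat Kullback–Leibler prediction in Gaussian regression, and Lu et al. (2024) treat kernel regression on spheres of growing dimension. We know of no earlier exact constant for the risk (2) in the present model, even when $d=1$.

Several of our tools are borrowed. The shrinkage profile and the Gaussian part of the prior are Pinsker's. The use of van Trees' inequality for such lower bounds follows Belitser & Levit (1995), and squared-cosine priors appear in Bickel (1981). The pilot uses a proper composite loss in the sense of Reid & Williamson (2010), analysed by linearising the recursion as in Polyak & Juditsky (1992). The correction is Le Cam's one-step method. The final average is the progressive mixture of Barron, Catoni and Yang (see Yang, 2000; Catoni, 2004). Lemma 7 is a dimension-uniform variant of the theorem of Kac, Murdock & Szegő (1953).

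## 3 The $(K,M)$ Shrinkage Family

Let $L=\lceil\log(n/d)\rceil$ and $N=\lfloor n/L\rfloor$, with $n$ large enough that $L\ge4$. Split the sample into four blocks of sizes $N$, $N$, $n'=n-3N$ and $N$. For integers $\bar K,\bar M$, define
$$\Phi(t,z)=\big((\phi_j(t))_{j<\bar K},\ (\phi_j(t)z)_{j<\bar M}\big)\in\mathbb R^p,\qquad p=\bar K+\bar Md.$$
We identify $\theta\in\mathbb R^p$ with the pair of cosine polynomials $(a_\theta,b_\theta)$, so that $\eta_\theta=\Phi^\top\theta$.

A candidate is indexed by $\bar K,\bar M,K,M,U\in\{1,\dots,n\}$ and $r',s'\in\{1/n,2/n,\dots,n\}$. It is built in five stages.

1. **Pilot (block 1).** Let $g(x)=x/(1-e^{-x})$, with $g(0)=1$, and
$$\Psi(\eta;O)=\int_0^Yg(\eta)\Phi\,dt-\Delta\,g(-\eta(Y,Z))\,\Phi(Y,Z).\tag{3}$$
From $\theta_0=0$, iterate $\theta_i=\theta_{i-1}-\gamma\Psi(\eta_{\theta_{i-1}};O_i)$ with $\gamma=L^2/N$. Put $\tilde\theta=\theta_N$ and $\check\eta=\min(\eta_{\tilde\theta},U)$.

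2. **Information (block 2).** Let $\widehat H_0=N^{-1}\sum_i\Delta_i(\Phi\Phi^\top)(Y_i,Z_i)$. Obtain $\widehat H$ by raising each eigenvalue below $1/L$ to $1/L$.

3. **Correction (block 3).** Put $y=\tilde\theta+\widehat H^{-1}S$, where
$$S=\frac1{n'}\sum_i\Big\{\Delta_i\Phi(Y_i,Z_i)-\int_0^{Y_i}(e^{\check\eta}\Phi)(t,Z_i)\,dt\Big\}.$$

4. **Shrinkage.** Let $D$ be diagonal. Its entries at frequencies $j\le L$ are zero. For $j>L$ they are $\min\{(j/K)^{2r'},L\}$ for the baseline and $\min\{(j/M)^{2s'},L\}$ for the effects. Put
$$\hat\theta=y-m(\widehat H^{-1}D)\,y,\qquad m(\nu)=\min(1,\sqrt\nu,L\nu).$$

5. **Clipping.** The candidate is $\eta_{\hat\theta}$, clipped pointwise to $[\check\eta-1/L,\check\eta+1/L]$.

Block 4 combines the $n^9$ candidates $\hat\eta_\iota$. For $1\le k\le N$, let $w^{(k)}_\iota\propto\exp\{-\sum_{i<k}\ell(\hat\eta_\iota;O_i)\}$ be probability weights. The estimator $\hat\eta$ is the log-hazard of the mixture of the candidates' survival functions with weights $N^{-1}\sum_kw^{(k)}_\iota$.

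The choice of $g$ matters. The identity $g(-x)=e^{-x}g(x)$ centres (3) at the truth. The identity $g'(x)+g'(-x)=1$ keeps its population curvature bounded above and below however far the iterate is from the truth.

## 4 Exact Statistical Geometry

Appendix B states four conditions. They require that subjects remain observable (A1), that log-hazards have exponential moments (A2), and that $|Z|^2/d$ has bounded moments (A3). The last, (A4), says that the envelope leaves room for small perturbations and is used only for the lower bound. All four hold for every $d=o(n)$ in the design used for the lower bound of Anonymous (2027). They also hold for well-conditioned sub-Gaussian covariates with a Euclidean envelope and $G$ bounded below.

### 4.1 The exact rectangular bound

For $A\succ0$ and $D\succeq0$, let $\nu_j$ be the eigenvalues of $A^{-1}D$ and put
$$\mathcal T(A,D)=\sum_j(1-\sqrt{\nu_j})_+^2.$$
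With the event information $H_\vartheta(t)=\mathbb E[\mu_\vartheta(t,Z)XX^\top]$, define
$$q_\vartheta(K,M)=\int_0^1\!\!\int_0^\infty\mathcal T\big(H_\vartheta(t),D(x)\big)\,dx\,dt,\qquad D(x)=\operatorname{diag}\big((x/K)^{2r},(x/M)^{2s}I_d\big),\tag{4}$$
$$\mathcal P_n(\vartheta;E_a,E_b)=\frac12\min_{K,M\in\{1,2,\dots\}}\Big\{\frac{E_a}{(\pi K)^{2r}}+\frac{E_b}{(\pi M)^{2s}}+\frac{q_\vartheta(K,M)}n\Big\}.\tag{5}$$

**Theorem 1 (Exact rectangular bound).** *Let $r,s>0$ and $d=o(n)$, and assume (A1)–(A3). Uniformly over $\vartheta=(a,b)\in\Theta_n$,*
$$\mathbb E_\vartheta\,\mathcal E_\vartheta(\hat\eta)\le\mathcal P_n\big(\vartheta;|a_{>L}|_r^2,|b_{>L}|_s^2\big)+o(\rho_n).$$

*Proof.* See Appendix C.4.

The estimator pays only for the energy of the truth at high frequencies, at a price set by the truth's own event information.

### 4.2 Exact minimax risk and adaptation

A least favourable truth spends part of its energy on shaping the information and hides the remainder at high frequencies. This leads to
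$$\mathcal P_n^\star=\sup_{\vartheta\in\Theta_n}\mathcal P_n\big(\vartheta;R_a^2-|a|_r^2,\ R_b^2-|b|_s^2\big).$$

**Theorem 2 (Exact adaptive minimax risk).** *Let $r,s>0$ and $d=o(n)$, and assume (A1)–(A4). Then $\mathcal P_n^\star\asymp\rho_n$ and*
$$\inf_{\tilde\eta}\sup_{\vartheta\in\Theta_n}\mathbb E_\vartheta\mathcal E_\vartheta(\tilde\eta)=(1+o(1))\,\mathcal P_n^\star,\qquad\sup_{\vartheta\in\Theta_n}\mathbb E_\vartheta\mathcal E_\vartheta(\hat\eta)=(1+o(1))\,\mathcal P_n^\star.$$
*The infimum is over all estimators, including those that know $\Theta_n$, $G$ and the law of $Z$.*

*Proof.* See Appendix C.5.

Since $\hat\eta$ uses none of this knowledge, adaptation costs nothing at first order. The identity holds for each admissible sequence of covariate and censoring laws separately.

### 4.3 Separation and coupling of the two axes

Write $h_{00}$, $h_{0Z}$ and $H_{ZZ}$ for the baseline, cross and effect blocks of $H_\vartheta$. Let
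$$c_r=\frac{2r^2}{(r+1)(2r+1)},\qquad P_r=(2r+1)^{\frac1{2r+1}}\Big(\frac r{\pi(r+1)}\Big)^{\frac{2r}{2r+1}},$$
$$\mathcal S_n=\frac{P_r}2E_a^{\frac1{2r+1}}\Big(\frac1n\int_0^1h_{00}^{\frac1{2r}}dt\Big)^{\frac{2r}{2r+1}}+\frac{P_s}2E_b^{\frac1{2s+1}}\Big(\frac1n\int_0^1\operatorname{tr}H_{ZZ}^{\frac1{2s}}dt\Big)^{\frac{2s}{2s+1}}.$$

**Proposition 3 (Closed form).** *Assume (A1)–(A3).*

*(i) If $r\ne s$ or $d\to\infty$, then $\mathcal P_n(\vartheta;E_a,E_b)=\mathcal S_n+o(\rho_n)$, uniformly over $\vartheta\in\Theta_n$, $0\le E_a\le R_a^2$ and $0\le E_b\le R_b^2$.*

*(ii) If $r=s$, then $q_\vartheta(K,M)=c_s\int_0^1\operatorname{tr}(VH_\vartheta V)^{1/(2s)}dt$ with $V=\operatorname{diag}(K^s,M^sI_d)$. Suppose also that $d$, $H_\vartheta$ and $E_a,E_b>0$ are fixed, and that $h_{0Z}\neq0$ on a set of positive measure. Then $\mathcal P_n/\mathcal S_n$ has a limit. It is below $1$ for $s>1/2$, equal to $1$ for $s=1/2$, and above $1$ for $s<1/2$.*

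*Proof.* See Appendix C.6.

Thus the two axes separate even at the level of constants, unless the regularities coincide and $d$ fails to diverge. The effect term depends on the whole spectrum of $H_{ZZ}(t)$.

### 4.4 Rates without the norm condition

Among the conditions of Theorem 1, only (A3) is not implied by the assumptions of Anonymous (2027). It is not needed for the rate.

**Proposition 4 (All regularities).** *Let $r,s>0$ and $d=o(n)$, and assume (A1) and (A2). There is an estimator, depending on $\mathcal C_n$ but not on $r,s,R_a,R_b$, whose maximal risk over $\Theta_n$ is $O(\rho_n)$.*

*Proof.* See Appendix C.7.

## 5 Conclusion

The trade-off between resolution and flexibility has an exact first-order form. Once estimation cost is measured by $q_\vartheta(K,M)$, optimising over $(K,M)$ gives the minimax risk itself. This holds at every smoothness and for all $d=o(n)$, and a single estimator attains it.

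## REFERENCES

Anonymous. Temporal resolution and effect flexibility: the $K\times M$ geometry of survival learning. Submitted to ICLR, 2027.

E. Belitser and B. Levit. On minimax filtering over ellipsoids. *Math. Methods Statist.*, 4, 1995.

P. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 9, 1981.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

F. Comte, S. Gaïffas, and A. Guilloux. Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 47, 2011.

S. Efromovich. Minimax theory of nonparametric hazard rate estimation: efficiency and adaptation. *Ann. Inst. Statist. Math.*, 68, 2016.

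S. Efromovich. Conditional hazard rate estimation for right censored data. *Bernoulli*, 30(3), 2024.

S. Efromovich and M. Pinsker. A learning algorithm for nonparametric filtering. *Autom. Remote Control*, 45, 1984.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

T. Honda and R. Yabe. Variable selection and structure identification for varying coefficient Cox models. *J. Multivariate Anal.*, 161, 2017.

M. Kac, W. Murdock, and G. Szegő. On the eigenvalues of certain Hermitian forms. *J. Rational Mech. Anal.*, 2, 1953.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

O. Klopp and M. Pensky. Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.*, 43, 2015.

W. Lu, J. Ding, H. Zhang, and Q. Lin. On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915, 2024.

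S. Murphy and P. Sen. Time-dependent coefficients in a Cox-type regression model. *Stochastic Process. Appl.*, 39, 1991.

M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16, 1980.

B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

M. Reid and R. Williamson. Composite binary losses. *J. Mach. Learn. Res.*, 11, 2010.

X. Xu and F. Liang. Asymptotic minimax risk of predictive density estimation for non-parametric regression. *Bernoulli*, 16, 2010.

Y. Yang. Mixing strategies for density estimation. *Ann. Statist.*, 28, 2000.

D. Zucker and A. Karr. Nonparametric survival analysis with time-dependent covariate effects: a penalized partial likelihood approach. *Ann. Statist.*, 18, 1990.

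## A DISCUSSION, SCOPE, AND LIMITATIONS

Theorems 1 and 2 are asymptotic statements about expected risk. They sharpen and extend the minimax and adaptation result of Anonymous (2027), but give no finite-sample deviation bound. The representation $Z$ is fixed and the model is correctly specified. The estimator is a mixture of survival curves and need not itself have varying-coefficient form. Its library has polynomial size but was chosen for the proof, and we make no empirical claim.

The lower bound needs some condition like (A4): if $\mathcal C_n=[-1,1]\times\{0\}$, there are no effects to estimate. We do not know the exact constant when (A3) fails.

## B Setup and Regularity Conditions

There are positive constants $c_0,B_1,B_2,\dots$, independent of $n$, such that:

- **(A1)** $\mathbb E[G(1\mid Z)XX^\top]\succeq c_0I$.
- **(A2)** $\mathbb E[e^{k|v^\top X|}XX^\top]\preceq B_kI$ for all integers $k\ge1$ and all $v\in\mathcal C_n$.
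- **(A3)** $\mathbb E[(|Z|^2/d)^kXX^\top]\preceq B_kI$ for all integers $k\ge1$.
- **(A4)** $\mathcal C_n\supset[-c_0,c_0]\times[-\tau_n,\tau_n]^d$ for some $\tau_n$ with $n\tau_n^2/M_n\to\infty$.

Here and below,
$$K_n=n^{\frac1{2r+1}},\quad M_n=(n/d)^{\frac1{2s+1}},\quad p_n=K_n+dM_n=n\rho_n,\quad\kappa=\min(r,s,\tfrac12).$$
Note that $\rho_n=K_n^{-2r}+M_n^{-2s}$ and $L\asymp\log(1/\rho_n)$. The choice $\tau_n\asymp d^{-1/2}$ is admissible for every $d=o(n)$.

*Bounded log-hazards.* The assumptions of Anonymous (2027) bound $G$ below and the spectrum of $\mathbb EXX^\top$ on both sides. They therefore imply (A1) and (A2) for $\mathcal C_n=\{v:|v^\top X|\le B\text{ a.s.}\}$, where $B$ is the bound on the log-hazard. Condition (A3) follows if $|Z|^2=O(d)$. That paper's lower bound takes $Z$ uniform on the signed coordinate vectors of length $\sqrt d$. Then $\mathcal C_n=\{(v_0,v):|v_0|+\sqrt d\,|v|_\infty\le B\}$, so (A4) holds too.

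*Unbounded log-hazards.* Suppose the unit linear forms of $Z$ are uniformly sub-Gaussian and $\mathcal C_n$ is a centred Euclidean ball of fixed radius. Then (A2) and (A3) follow from the Cauchy–Schwarz and Jensen inequalities, and (A4) holds with $\tau_n\asymp d^{-1/2}$.

*Conventions.* We write $\rho=\rho_n$. The symbol $\|\cdot\|$ denotes the $L_2[0,1]$ norm of a function and the operator norm of a matrix, and $\|\cdot\|_1$ is the trace norm. Constants depend on $r,s,R_a,R_b,c_0,(B_k)$. They may also depend on a parameter held fixed, such as $k$, $\epsilon$ or $\Lambda_0$, unless the bound displays its dependence on that parameter. The symbol $\lessapprox$ additionally hides a fixed power of $L$. All statements are for large $n$, uniformly in $\vartheta$. Finally,
$$\omega=e^{|\eta_\vartheta|}(1+|Z|^2/d),\qquad\mathbf H_\vartheta=\langle\mu_\vartheta\Phi\Phi^\top\rangle,\qquad|\Phi|^2\le2p(1+|Z|^2/d).$$

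## C PROOFS

### C.1 Information bounds

Extend functions of $t$ evenly with period $2$. The Fejér mean $\sigma_L$ multiplies the $j$th cosine coefficient by $(1-j/L)_+$. It averages translates by $x\in[-1,1]$ under a probability density for which $|x|^\kappa$ has mean $O(L^{-\kappa})$.

**Lemma 5.** *Let $\vartheta,\vartheta'$ take values in $\mathcal C_n$. Under (A1) and (A2):*

*(a) $\mathcal C_n$ is bounded uniformly in $n$, and $|\langle\Phi f\rangle|^2\lesssim\langle f^2\rangle$. For constants $\underline h,\overline h>0$ and a.e. $t$,*
$$\underline hI\preceq\mathbb E[W_\vartheta e^{-|\eta_\vartheta|}XX^\top]\preceq H_\vartheta(t)\preceq\mathbb E[e^{|\eta_\vartheta|}XX^\top]\preceq\overline hI.$$
*In particular, $\underline hI\preceq\mathbf H_\vartheta\preceq\overline hI$.*

*If (A3) also holds:*

*(b) $\langle\omega^k\rangle\lesssim1$ and $\langle\omega^k\eta_u^2\rangle\lesssim\|u\|^2$ for each $k$ and each $u\in L_2([0,1];\mathbb R^{1+d})$.*

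*(c) $\langle(1+|Z|^2/d)|\mu_\vartheta-\mu_{\vartheta'}|\rangle\lesssim\|\vartheta-\vartheta'\|$.*

*(d) If $\vartheta\in\Theta_n$, then $\sigma_L\vartheta\in\Theta_n$ and $\|\vartheta-\sigma_L\vartheta\|+\langle(1+|Z|^2/d)|\mu_\vartheta-\sigma_L\mu_\vartheta|\rangle\lesssim L^{-\kappa}$.*

*Proof.* (a) For $v\in\mathcal C_n$ we have $c_0|v|^2\le\mathbb E(v^\top X)^2\le2B_1$. The bound on $\langle\Phi f\rangle$ is Cauchy–Schwarz with $\langle\Phi\Phi^\top\rangle\preceq B_1I$.

In the display, only the first inequality needs proof. For a unit vector $u$, tilt the law of $Z$ by $G(1\mid Z)(u^\top X)^2$, whose total mass is at least $c_0$. Under the normalised tilted law, $\int_0^1e^{\eta_\vartheta}+|\eta_\vartheta(t,Z)|$ has mean at most $2B_1/c_0$. Jensen's inequality gives $\underline h=c_0e^{-2B_1/c_0}$.

(b) Use $2\omega^k\le e^{2k|\eta_\vartheta|}+(1+|Z|^2/d)^{2k}$.

(c) Put $f=|e^{\eta_\vartheta}-e^{\eta_{\vartheta'}}|$. Since $f\le(e^{\eta_\vartheta}+e^{\eta_{\vartheta'}})|\eta_{\vartheta-\vartheta'}|$, (A2) gives $\langle f^2\rangle\lesssim\|\vartheta-\vartheta'\|^2$. Now apply Cauchy–Schwarz to $|\mu_\vartheta-\mu_{\vartheta'}|\le f+e^{\eta_{\vartheta'}}\int_0^1f\,dt$.

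(d) Averaging preserves the convex envelope and does not increase the energies. Parseval's identity gives $\|\vartheta(\cdot+x)-\vartheta\|\lesssim|x|^\kappa$. The function $W_\vartheta$ is monotone on $[0,1]$ with values in $[0,1]$, so $\|W_\vartheta(\cdot+x,Z)-W_\vartheta(\cdot,Z)\|^2\le2|x|$. Also
$$|\mu_\vartheta(t+x)-\mu_\vartheta(t)|\le|e^{\eta_\vartheta(t+x)}-e^{\eta_\vartheta(t)}|+e^{\eta_\vartheta(t)}|W_\vartheta(t+x)-W_\vartheta(t)|.$$
Argue as in (c), then average over $x$. □

We will also use the following consequence of (1) and Jensen's inequality, for $k\ge1$:
$$\mathbb E\Big|\int_0^Yf_1\,dt-\Delta f_2(Y,Z)\Big|^k\le2^k\big\langle|f_1|^k+e^{\eta_\vartheta}|f_2|^k\big\rangle.\tag{6}$$

### C.2 The effective dimension

**Lemma 6.** *Let $A,A'$ be Hermitian with spectra in $[\underline h,\overline h]$. Let $D\succeq0$ be diagonal, and put $\mathcal N(D)=\#\{j:D_{jj}\le3\overline h\}$.*

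*(T1) $\mathcal T$ is nondecreasing in $A$ and nonincreasing in $D$. Deleting $k$ coordinates, or changing either matrix by rank $k$, changes it by at most $k$.*

*(T2) If $e^{-\epsilon}D\preceq D'\preceq e^\epsilon D$ with $\epsilon\le1$, then $|\mathcal T(A,D)-\mathcal T(A,D')|\le\epsilon\mathcal N(D)$.*

*(T3) Deleting any set of coordinates with $D_{jj}\ge\Gamma\ge2\overline h$ changes $\mathcal T$ by at most $2\overline h\,\mathcal N(D)/\Gamma$.*

*(T4) $|\mathcal T(A,D)-\mathcal T(A',D)|\le\|A-A'\|_1/\underline h$.*

*Proof.* Let $\chi(\nu)=(1-\sqrt\nu)_+^2$, so that $|\nu\chi'(\nu)|\le1$. If $n_+$ counts positive eigenvalues, then for every $A\succ0$,
$$\mathcal T(A,D)=\int_0^1n_+(\nu A-D)\,(\nu^{-1/2}-1)\,d\nu.$$
The weight is a probability density, so (T1) follows from the min–max principle.

In (T2), each $\log\nu_j$ with $\nu_j>0$ moves by at most $\epsilon$. Only eigenvalues $\nu_j\le e$ matter, and there are at most $\mathcal N(D)$ of them.

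For (T3), label the retained block $1$ and put $\epsilon=2\overline h/\Gamma$. Then $A\preceq\operatorname{diag}((1+\epsilon)A_{11},(1+1/\epsilon)A_{22})$, and the second block is at most $\Gamma I$. Hence
$$\mathcal T(A_{11},D_1)\le\mathcal T(A,D)\le\mathcal T(A_{11},D_1/(1+\epsilon)),$$
and (T2) applies.

For (T4), follow the segment $A_x$ from $A$ to $A'$. The eigenvalues and $A_x$-orthonormal eigenvectors $e_j$ can be chosen analytic in $x$ (Kato, 1966, Chapter II). They satisfy $\dot\nu_j=-\nu_je_j^*(A'-A)e_j$, and zero eigenvalues stay zero. Since $\sum_je_je_j^*=A_x^{-1}$, the derivative of $\mathcal T$ is at most $\operatorname{tr}(|A'-A|A_x^{-1})$ in modulus. □

For a scalar $h>0$,
$$\int_0^\infty\mathcal T\big(h,(x/K)^{2r}\big)dx=c_rKh^{1/(2r)}.\tag{7}$$
With (T1), this shows that $q_\vartheta(K,M)\asymp K+Md$ for real $K,M>0$. The function $q_\vartheta$ is also nondecreasing in each argument and homogeneous of degree one.

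Two consequences follow for energies at most $R_a^2,R_b^2$. First, $\mathcal P_n\lesssim\rho$, and taking $\vartheta=0$ gives $\mathcal P_n^\star\asymp\rho$. Second, for $\Lambda_0\ge2$, restricting the minimum in (5) to
$$\mathcal B(\Lambda_0)=(0,\Lambda_0K_n]\times(0,\Lambda_0M_n]\tag{8}$$
increases it by $O(\Lambda_0^{-2\kappa}\rho)$.

Let $\mathbf D_{K,M}$ be the $p\times p$ diagonal matrix with baseline entries $(j/K)^{2r}$ and effect entries $(j/M)^{2s}$.

**Lemma 7.** *Assume (A1)–(A3).*

*(a) As $\|\vartheta-\vartheta'\|\to0$ within $\Theta_n$, we have $q_{\vartheta'}/q_\vartheta\to1$ uniformly in $n,K,M$.*

*(b) Fix $\Lambda_0$, and let $\bar K/K_n\to\infty$ and $\bar M/M_n\to\infty$. Uniformly over $\vartheta\in\Theta_n$ and $(K,M)\in\mathcal B(\Lambda_0)$,*
$$\mathcal T(\mathbf H_\vartheta,\mathbf D_{K,M})=q_\vartheta(K,M)+o(p_n).$$

*Proof.* (a) In (4), delete the baseline coordinate for $x\ge\Lambda K$ and the effect coordinates for $x\ge\Lambda M$. We have $\int\mathcal N(D(x))dx\lesssim K+Md$. So for every large $\Lambda$, (T3), (T4) and Lemma 5(c) give
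$$|q_\vartheta-q_{\vartheta'}|\lesssim(\Lambda^{-2\kappa}+\Lambda\|\vartheta-\vartheta'\|)(K+Md).$$

(b) **Step 1: Reduce the number of frequencies.** Put $\Lambda=\min(\bar K/K_n,\bar M/M_n,\log L)$, which tends to infinity. Since $\mathcal N(\mathbf D_{K,M})\lesssim p_n$, (T3) lets us assume $\bar K=\lceil\Lambda K_n\rceil$ and $\bar M=\lceil\Lambda M_n\rceil$ at cost $o(p_n)$. At the same cost, we keep in (4) only the baseline coordinate for $x<\bar K$ and the effect coordinates for $x<\bar M$. Now $p\lesssim p_n\log L$, so errors of order $pL^{-\kappa}+L^3d$ are $o(p_n)$.

**Step 2: Make the matrix banded.** By (T4) and Lemma 5(d), replacing $H_\vartheta$ by $\sigma_LH_\vartheta$ costs $O(pL^{-\kappa})$ on each side. Write $\sigma_LH_\vartheta(t)=\sum_{|k|<L}H_ke^{i\pi kt}$, with $H_k=H_{-k}$. Its spectrum still lies in $[\underline h,\overline h]$. For $j,j'\ge L$, the block $\int_0^1(\sigma_LH_\vartheta)\phi_j\phi_{j'}\,dt$ equals $H_{j-j'}$.

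Divide the frequency axis into intervals of length $L^2$. Discard those below $L^3$ and those containing $\bar K$ or $\bar M$. This costs $O(L^3d)$ on each side. On each remaining interval the set of retained coordinates is constant, and we restrict all blocks to it. By (T2), freezing $D(x)$ on each interval costs $O(p/L)$ in total.

**Step 3: Diagonalise each interval.** For $\tau\in[0,2]$, put $t_l=\tau+2l/L^2$. On each interval consider the matrix with blocks
$$L^{-2}\sum_{l=0}^{L^2-1}\sigma_LH_\vartheta(t_l)\,e^{-i\pi(j-j')t_l}.$$
This block equals $H_{j-j'}$ whenever $|j-j'|\le L^2-L$. The direct sum of these matrices therefore agrees with the banded matrix once the first $L$ frequencies of each interval are deleted. By (T1), exchanging the two costs $O(p/L)$.

Each new matrix is equivalent to $\bigoplus_l\sigma_LH_\vartheta(t_l)$ under a unitary map acting only on the frequency index. That map commutes with the frozen penalty. The interval thus contributes $\sum_l\mathcal T(\sigma_LH_\vartheta(t_l),D(x))$, with $x$ the freezing point. Averaging over $\tau$ gives exactly its contribution to the integral. □

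### C.3 Three estimation lemmas

Write $\eta_0=\eta_\vartheta$ and $\mu=\mu_\vartheta$. Let $\theta^*\in\mathbb R^p$ be the truncated coefficient vector of $\vartheta$, and put $\delta=\|\vartheta-\theta^*\|$ and $\tilde u=\eta_{\tilde\theta}-\eta_0$.

**Lemma 8 (Pilot).** *Assume (A1)–(A3), and let $\gamma p$ be sufficiently small. There is $c>0$ such that, with $\zeta=\delta^2+(\gamma p)^2+e^{-c\gamma N}$ and for each $k$,*
$$\mathbb E|\tilde\theta-\theta^*|^2\lesssim\gamma p+\zeta,\qquad\mathbb E\langle\omega^k\min(\tilde u^2,\tilde u^4)\rangle\lesssim\zeta.$$

*Proof.* **Step 1: Global curvature.** Since $1/g(x)=\int_0^1e^{-xt}dt$, the function $g$ is smooth and increasing. From $g(x)-g(-x)=x$ we get $g'(x)+g'(-x)=1$. Hence $0<g'<1$ and $0<g(x)\le1+|x|$. Also $g''$ is bounded, because it vanishes at $\pm\infty$.

By (1), the mean field is $\bar\Psi(\theta):=\mathbb E\Psi(\eta_\theta;O)=\langle\Phi\,Q(\eta_\theta)\rangle$, where $Q(x)=W_\vartheta\{g(x)-e^{\eta_0}g(-x)\}$. For every real $x$,
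$$Q(\eta_0)=0,\qquad W_\vartheta e^{-|\eta_0|}\le Q'(x)\le e^{|\eta_0|},\qquad|Q''(x)|\lesssim e^{|\eta_0|}.\tag{9}$$
By Lemma 5(a), the Jacobian of $\bar\Psi$ is symmetric with spectrum in $[\underline h,\overline h]$ everywhere. So $\theta\mapsto\theta-\gamma\bar\Psi(\theta)$ is a $(1-\underline h\gamma)$-contraction.

**Step 2: The linear recursion.** Put $A=\langle Q'(\eta_0)\Phi\Phi^\top\rangle$ and $\xi_i=\Psi(\eta_0;O_i)$. Define $v_0=0$ and $v_i=(I-\gamma A)v_{i-1}-\gamma\xi_i$. The $\xi_i$ are independent and centred. By (6) and Lemma 5(b),
$$\mathbb E(u^\top\xi_i)^2\lesssim|u|^2,\qquad\mathbb E(u^\top\xi_i)^4\lesssim p|u|^4.$$
Summing geometric series gives $\mathbb E(u^\top v_i)^2\lesssim\gamma|u|^2$ and $\mathbb E(u^\top v_i)^4\lesssim(\gamma^2+\gamma^3p)|u|^4$. Therefore
$$\mathbb E|v_i|^2\lesssim\gamma p,\qquad\mathbb E\langle\omega^k\eta_{v_i}^4\rangle\lesssim(\gamma p)^2.\tag{10}$$

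**Step 3: The remainder.** Let $w_i=\theta_i-\theta^*-v_i$. Then
$$w_{i+1}=w_i-\gamma\{\Psi(\eta_{\theta_i};O_{i+1})-\xi_{i+1}-Av_i\}.$$
Put $z_i=\bar\Psi(\theta^*+v_i)-Av_i$. By (9),
$$|Q(\eta_{\theta^*+v_i})-Q'(\eta_0)\eta_{v_i}|\lesssim\omega\big(|\eta_{\theta^*}-\eta_0|+\eta_{v_i}^2\big),$$
so $\mathbb E|z_i|^2\lesssim\delta^2+(\gamma p)^2$.

Given the past, the mean of $w_{i+1}$ has norm at most $(1-\underline h\gamma)|w_i|+\gamma|z_i|$, by Step 1. Its squared norm is thus at most $(1-\underline h\gamma)|w_i|^2+\gamma|z_i|^2/\underline h$. Since $g$ is 1-Lipschitz, (6) bounds the trace of the conditional covariance by $C\gamma^2p(|w_i|^2+|v_i|^2+\delta^2)$. For small $\gamma p$,
$$\mathbb E|w_{i+1}|^2\le(1-\underline h\gamma/2)\,\mathbb E|w_i|^2+C\gamma\{\delta^2+(\gamma p)^2\}.$$
As $|w_0|\lesssim1$, we obtain $\mathbb E|w_N|^2\lesssim\zeta$. This proves the first claim.

For the second, use $\min\{(x+y)^2,(x+y)^4\}\le16x^4+4y^2$ with $x=\eta_{v_N}$ and $y=\eta_{w_N+\theta^*}-\eta_0$. Then apply (10) and Lemma 5(b). □

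For a random matrix $B$, put $[\![B]\!]^2=\sup_{|u|=1}\mathbb E|Bu|^2$. If $v$ is independent of $B$, then $\mathbb E|Bv|^2\le[\![B]\!]^2\mathbb E|v|^2$. If $\|B'\|\le c$ almost surely and $B''$ is deterministic, then $[\![B'BB'']\!]\le c[\![B]\!]\|B''\|$.

**Lemma 9 (Functions of estimated matrices).** *Let $A$ be deterministic and $\hat A$ random, both symmetric. If $f$ is Lipschitz with compact support, then*
$$[\![f(\hat A)-f(A)]\!]\le C\|f'\|_{L_2(\mathbb R)}[\![\hat A-A]\!]^{1/2}.$$

*Proof.* Let $\epsilon=[\![\hat A-A]\!]$. The identity $e^{it\hat A}-e^{itA}=i\int_0^te^{i(t-x)\hat A}(\hat A-A)e^{ixA}dx$ gives $[\![e^{it\hat A}-e^{itA}]\!]\le\min(2,|t|\epsilon)$. Write $f(x)=\int\hat f(t)e^{itx}dt$. By Cauchy–Schwarz, $\int|\hat f|\min(2,|t|\epsilon)\,dt\le\|t\hat f\|_{L_2(\mathbb R)}\sqrt{8\epsilon}$. Plancherel's identity finishes the proof. □

**Lemma 10 (Progressive mixture).** *For a finite family of fixed candidates $\eta_\iota$, $\iota\in\mathcal I$, continuous in $t$, the mixture built from $N$ observations satisfies*
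$$\mathbb E\,\mathcal E_\vartheta(\hat\eta)\le\min_\iota\mathcal E_\vartheta(\eta_\iota)+\frac{\log|\mathcal I|}N.$$

*Proof.* The likelihood $\mathcal L_\iota=e^{-\ell(\eta_\iota;\cdot)}$ is the survival function at $Y$ if $\Delta=0$, and minus its derivative if $\Delta=1$. It is therefore linear under mixing. Telescoping gives, for each $\iota$,
$$-\sum_{k=1}^N\log\sum_{\iota'}w_{\iota'}^{(k)}\mathcal L_{\iota'}(O_k)=-\log\frac1{|\mathcal I|}\sum_{\iota'}\prod_k\mathcal L_{\iota'}(O_k)\le\sum_k\ell(\eta_\iota;O_k)+\log|\mathcal I|.$$
Subtract the true losses and take expectations. Convexity of $-\log$ passes the bound to the averaged weights. □

### C.4 Proof of Theorem 1

**Setup.** The mixture costs $9\log n/N=o(\rho)$, so it suffices to analyse one candidate. Fix $\Lambda_0$. Let $(K,M)$ minimise (5) over the integers in $\mathcal B(\Lambda_0)$, for the energies in the theorem. Take $r',s'$ within $1/n$ of $r,s$, and
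$$\bar K=\lceil\rho^{-1/10}K_n\rceil,\qquad\bar M=\lceil\rho^{-1/10}M_n\rceil,\qquad U=\lceil\tfrac\kappa{20}\log(1/\rho)\rceil.$$
Then $p/n\lesssim\rho^{9/10}$, $\gamma p\lessapprox\rho^{9/10}$, $\delta^2\le\zeta\lesssim\rho^{1+\kappa/5}$ and $e^{2U}\asymp\rho^{-\kappa/10}$. Write $\mathbf H=\mathbf H_\vartheta$.

**Step 1: The exceptional set.** Let $\mathcal A=\{(t,z):|\tilde u|>1/L\text{ or }\eta_0>U-1\}$. Outside $\mathcal A$ we have $\check\eta=\eta_{\tilde\theta}$.

Where $|\tilde u|>1/L$, we have $1+\tilde u^2\le2L^4\min(\tilde u^2,\tilde u^4)$. On the rest of $\mathcal A$, we have $1+\tilde u^2\le2$. Moreover, $\langle\omega^k\mathbf 1\{\eta_0>U-1\}\rangle\le e^{-j(U-1)}\langle\omega^{k+j}\rangle\lesssim\rho^2$ for a large fixed $j$. Lemma 8 yields
$$\mathbb E\langle\omega^k(1+\tilde u^2)\mathbf 1_{\mathcal A}\rangle\lessapprox\rho^{1+\kappa/5}.\tag{11}$$

Let $R=e^{\check\eta-\eta_0}-1-\tilde u$. Outside $\mathcal A$, $R^2\le\min(\tilde u^2,\tilde u^4)$. On $\mathcal A$, $|R|\le e^U\omega+1+|\tilde u|$. Hence
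$$\mathbb E\langle\omega^kR^2\rangle\lessapprox\rho^{1+\kappa/10}.\tag{12}$$

**Step 2: The information matrix.** By (1), $\mathbb E\widehat H_0=\mathbf H$ and
$$[\![\widehat H_0-\mathbf H]\!]^2\le N^{-1}\sup_{|u|=1}\langle\mu|\Phi|^2\eta_u^2\rangle\lessapprox\rho^{9/10}.$$
We have $\widehat H=\widehat H_0+f_0(\widehat H_0)$ for $f_0(x)=(1/L-|x|)_+$, while $f_0(\mathbf H)=0$. Lemma 9 gives $[\![\widehat H-\mathbf H]\!]^2\lessapprox\rho^{9/20}$. Since $\widehat H^{-1}-\mathbf H^{-1}=\widehat H^{-1}(\mathbf H-\widehat H)\mathbf H^{-1}$ and $\|\widehat H^{-1}\|\le L$,
$$[\![\widehat H^{-1}-\mathbf H^{-1}]\!]^2\lessapprox\rho^{9/20}.\tag{13}$$

**Step 3: The corrected estimate.** Let $S_0$ be $S$ with $\eta_0$ in place of $\check\eta$. It is the average score at the truth, so it is centred with covariance $\mathbf H/n'$. Given block 1, the mean of $S-S_0$ is
$$-\langle\mu\Phi(\tilde u+R)\rangle=-\mathbf H(\tilde\theta-\theta^*)-\langle\mu\Phi(\eta_{\theta^*}-\eta_0+R)\rangle.$$
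The trace of its conditional covariance is at most $C(p/n)\langle\omega^3(\tilde u+R)^2\rangle$, whose expectation is $\lessapprox\rho^{9/5}$. Lemmas 5 and 8 and Eq. (12) give
$$\mathbb E|S-S_0+\mathbf H(\tilde\theta-\theta^*)|^2\lessapprox\rho^{1+\kappa/10},\qquad\mathbb E|S|^2\lessapprox\rho^{9/10}.$$
Because $S$ is independent of $\widehat H$, (13) implies
$$\mathbb E|y-y^\circ|^2\lessapprox\rho^{1+\kappa/10},\qquad y^\circ:=\theta^*+\mathbf H^{-1}S_0.\tag{14}$$

**Step 4: The ideal filter.** Put $\theta^\circ=y^\circ-m(\mathbf H^{-1}D)y^\circ$. The function $m$ satisfies $m(\nu)^2\le\nu$ and $(1-m(\nu))^2\le(1-1/L)^{-2}(1-\sqrt\nu)_+^2$. Expanding in an $\mathbf H$-orthonormal eigenbasis of $\mathbf H^{-1}D$ gives
$$\mathbb E\langle\mu\,\eta_{\theta^\circ-\theta^*}^2\rangle\le\theta^{*\top}D\theta^*+(1+o(1))\,\mathcal T(\mathbf H,D)/n.$$

Replacing $r',s'$ by $r,s$ changes the entries of $D$ by factors $1+O(\log n/n)$, which (T2) controls. The cap at $L$ is controlled by (T3), applied before and after capping. The unpenalised frequencies contribute $O(Ld)$ by (T1). Thus $\mathcal T(\mathbf H,D)=\mathcal T(\mathbf H,\mathbf D_{K,M})+o(p_n)$. By Lemma 7(b),
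$$\mathbb E\langle\mu\,\eta_{\theta^\circ-\theta^*}^2\rangle\le\frac{|a_{>L}|_r^2}{(\pi K)^{2r}}+\frac{|b_{>L}|_s^2}{(\pi M)^{2s}}+\frac{q_\vartheta(K,M)}n+o(\rho).\tag{15}$$
By the choice of $(K,M)$, both this bound and $\theta^{*\top}D\theta^*$ are $O(\rho)$.

**Step 5: The estimated filter.** Let $f(\nu)=m(\nu)/\nu$ on $[0,L^2]$, with $f(0)=L$. Extend it to a compactly supported Lipschitz function with $\|f'\|_{L_2(\mathbb R)}\lessapprox1$. For $A\succeq I/L$,
$$m(A^{-1}D)=F(A)D^{1/2},\qquad F(A):=A^{-1}D^{1/2}f(D^{1/2}A^{-1}D^{1/2}).$$
This identity is immediate for polynomial $f$, and follows in general by interpolation on the spectrum.

Since $\|D\|\le L$, we have $\|F(\widehat H)\|\lessapprox1$. By (13) and Lemma 9, $[\![F(\widehat H)-F(\mathbf H)]\!]^2\lessapprox\rho^{9/40}$. Now
$$\hat\theta-\theta^\circ=(I-F(\widehat H)D^{1/2})(y-y^\circ)-(F(\widehat H)-F(\mathbf H))D^{1/2}y^\circ.$$
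The vector $D^{1/2}y^\circ$ is independent of $\widehat H$ and has second moment $\lessapprox\rho^{9/10}$. Hence
$$\mathbb E|\hat\theta-\theta^\circ|^2\lessapprox\rho^{1+\kappa/10}+\rho^{9/8},$$
which is $o(\rho)$. Since also $\delta^2=o(\rho)$, the right side of (15) bounds $\mathbb E\langle\mu(\eta_{\hat\theta}-\eta_0)^2\rangle$.

**Step 6: Return to the log-loss.** Let $u$ be the error of the clipped candidate. Outside $\mathcal A$, the clipping interval contains $\eta_0$. There $|u|\le\min(|\eta_{\hat\theta}-\eta_0|,2/L)$, so $\psi(u)\le\frac12e^{2/L}(\eta_{\hat\theta}-\eta_0)^2$.

On $\mathcal A$, we have $\psi(u)\le e^{U+1}\omega+|\tilde u|+|\eta_0|+1$. By (11), this part contributes $o(\rho)$ to the risk.

The risk is therefore at most half the right side of (15), plus $o(\rho)$. By (8), this is $\mathcal P_n+O(\Lambda_0^{-2\kappa}\rho)+o(\rho)$. Let $n\to\infty$ and then $\Lambda_0\to\infty$. □

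### C.5 Proof of Theorem 2

**Upper bound.** For $\vartheta\in\Theta_n$, we have $\sigma_L\vartheta\in\Theta_n$ and $|a_{>L}|_r^2\le R_a^2-|\sigma_La|_r^2$, and likewise for $b$. By Lemmas 5(d) and 7(a), the bound of Theorem 1 is at most $\mathcal P_n^\star+o(\rho)$. Appendix C.2 showed that $\mathcal P_n^\star\asymp\rho$.

**Setup for the lower bound.** We use three published facts.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- If a density $e^{-V}$ on an open convex set has $\nabla^2V\succeq\Sigma^{-1}$, then $\operatorname{Var}f\le\mathbb E[\nabla f^\top\Sigma\nabla f]$ (Brascamp & Lieb, 1976).
- Suppose the prior has a compactly supported $C^1$ density with finite Fisher information $J_\Pi$. Suppose the likelihood is smooth in $\theta$, with centred score and bounded information $I(\theta)$. Then every bounded statistic $\hat u$ satisfies $\mathbb E(\hat u-v^\top\theta)^2\ge v^\top\{J_\Pi+\mathbb EI(\theta)\}^{-1}v$ (van Trees' inequality; Gill & Levit, 1995).

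Choose $\vartheta_n\in\Theta_n$ attaining $\mathcal P_n^\star$ up to $o(\rho)$. Fix $\epsilon\in(0,1/2)$ and put
$$\vartheta^\circ=(a^\circ,b^\circ)=(1-\epsilon)\vartheta_n,\qquad E_a=(1-\epsilon)(R_a^2-|a^\circ|_r^2),\qquad E_b=(1-\epsilon)(R_b^2-|b^\circ|_s^2).$$
Then $E_a\ge\epsilon R_a^2/2$ and $|a^\circ|_r^2+E_a\le(1-\epsilon^2)R_a^2$, and likewise for $b$.

By (A4), we can choose $\Lambda\to\infty$ so slowly that, for every $k$,
$$\Lambda^k\big\{\rho+K_n^{-1}+M_n^{-1}+M_n/(n\tau_n^2)\big\}\to0.\tag{16}$$
Take $\bar K=\lceil\Lambda K_n\rceil$, $\bar M=\lceil\Lambda M_n\rceil$ and $\mathbf H=\mathbf H_{\vartheta^\circ}$. We place a prior on $\vartheta^\circ+\theta$ with $\theta\in\mathbb R^p$.

**Step 1: Choose the covariance.** Let $\mathbf D_a,\mathbf D_b$ be the diagonal matrices of the forms $|a_\theta|_r^2$ and $|b_\theta|_s^2$. With $\alpha=(\pi K)^{-2r}$ and $\beta=(\pi M)^{-2s}$, we have $\mathbf D_{K,M}=\alpha\mathbf D_a+\beta\mathbf D_b$. Minimise
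$$\Xi=\alpha E_a+\beta E_b+\mathcal T(\mathbf H,\mathbf D_{K,M})/n$$
over real $(K,M)\in\mathcal B(1/\epsilon)$.

The minimum is attained and is $O(\rho)$, so the minimiser has $K,M\to\infty$. By monotonicity and homogeneity, rounding them up multiplies $q_{\vartheta^\circ}$ by $1+o(1)$. Lemma 7 therefore gives
$$\Xi\ge2(1-\epsilon')\mathcal P_n^\star-o(\rho),\qquad\text{where }\epsilon'\to0\text{ as }\epsilon\to0.\tag{17}$$

At the minimiser, let $(\nu_j,e_j)$ be $\mathbf H$-orthonormal eigenpairs of $\mathbf H^{-1}\mathbf D_{K,M}$. Put $x_j=(\nu_j^{-1/2}-1)_+\in[0,\infty]$. The kernel consists of the constant modes and does not depend on $\alpha,\beta$. Hence
$$\partial_\alpha\Xi=E_a-\frac1n\sum_{\nu_j>0}x_j\,e_j^\top\mathbf D_ae_j.$$
This derivative lies in $[0,E_a]$, and it vanishes unless $K=K_n/\epsilon$. The same holds for $\beta$. Consequently
$$\frac1n\sum_j(1-\sqrt{\nu_j})_+=\Xi-\alpha\,\partial_\alpha\Xi-\beta\,\partial_\beta\Xi\ge\Xi-C\epsilon^{2\kappa}\rho.$$

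Define
$$\Sigma=\frac1n\sum_j\big\{\min(x_j,1/\epsilon)+1/n\big\}e_je_j^\top,\qquad J_0=\Sigma^{-1}+n\mathbf H.$$
The added $1/n$ contributes $O((\Lambda^{2r+1}+\Lambda^{2s+1})/n)$ to the energies. Thus
$$\|\Sigma\|\lesssim1/n,\qquad\operatorname{tr}(\mathbf D_a\Sigma)\le E_a+o(1),\qquad\operatorname{tr}(\mathbf D_b\Sigma)\le E_b+o(1).\tag{18}$$
Since $x_j/(1+x_j)=(1-\sqrt{\nu_j})_+$, we also have
$$\operatorname{tr}(\mathbf HJ_0^{-1})\ge(\Xi-C\epsilon^{2\kappa}\rho)/(1+\epsilon).\tag{19}$$

**Step 2: Confine the prior to the envelope.** Let $\mathcal V$ list the vectors representing the linear forms
$$\theta\mapsto\frac\pi{\epsilon c_0}\,a_\theta\Big(\frac i{4\bar K}\Big)\quad(0\le i\le4\bar K),\qquad\theta\mapsto\frac\pi{\epsilon\tau_n}\,b_{\theta,l}\Big(\frac i{4\bar M}\Big)\quad(0\le i\le4\bar M,\ 1\le l\le d).$$
The prior $\Pi$ has density proportional to
$$\exp\big(-\tfrac12\theta^\top\Sigma^{-1}\theta\big)\prod_{v\in\mathcal V}\cos^2(v^\top\theta)\,\mathbf 1\{|v^\top\theta|<\pi/2\}.$$
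Bernstein's inequality $\|a_\theta'\|_\infty\le\pi\bar K\|a_\theta\|_\infty$ shows that $\|a_\theta\|_\infty$ is at most twice its maximum on the grid. The same holds for each $b_{\theta,l}$. On the support of $\Pi$, (A4) therefore makes $\theta$ take values in $\epsilon\mathcal C_n$. By convexity, $\vartheta^\circ+\theta$ takes values in $\mathcal C_n$.

**Step 3: Bound the information of the prior.** The density $e^{-V}$ has compact support and a Lipschitz gradient, so its Hessian integrates to zero. This gives
$$J_\Pi=\mathbb E\nabla^2V=\Sigma^{-1}+2\sum_{v\in\mathcal V}\mathbb E\sec^2(v^\top\theta)\,vv^\top.$$
By Prékopa's theorem, $v^\top\theta$ has density $f(x)\cos^2x$ on $(-\pi/2,\pi/2)$ with $f$ even and log-concave. Both factors are nonincreasing in $|x|$. Chebyshev's integral inequality on this interval gives $1=\int f\cos^2\ge\frac12\int f$, that is, $\mathbb E\sec^2(v^\top\theta)\le2$. By (16),
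$$\|J_\Pi-\Sigma^{-1}\|_1\le4\sum_{v\in\mathcal V}|v|^2\lesssim\bar K^2+d\bar M^2/\tau_n^2=o(np_n).\tag{20}$$

**Step 4: Check the Sobolev constraints.** The prior is symmetric. The Brascamp–Lieb inequality, applied to linear forms and their squares, gives
$$\mathbb E\theta\theta^\top\preceq\Sigma,\qquad\mathbb E(v^\top\theta)^4\le5(v^\top\Sigma v)^2\quad\text{for all }v.\tag{21}$$
By (18), $|a^\circ+a_\theta|_r^2$ has mean at most $(1-\epsilon^2)R_a^2+o(1)$. By Brascamp–Lieb, its variance is at most
$$4\|\Sigma\|\|\mathbf D_a\|\,\mathbb E|a^\circ+a_\theta|_r^2\lesssim\bar K^{2r}/n.$$
The same argument applies to $b$. For $\Omega=\{\vartheta^\circ+\theta\in\Theta_n\}$, Chebyshev's inequality yields
$$\Pi(\Omega^c)\lesssim\Lambda^{2r}/K_n+\Lambda^{2s}/M_n.\tag{22}$$

**Step 5: Reduce to quadratic loss.** Let $\tilde\eta$ be any estimator, with maximal risk $\mathcal R$. Put $\lambda^2=\Lambda^3\rho$ and $u=\Phi^\top\theta$. Let $\hat u$ be $\tilde\eta-\eta_{\vartheta^\circ}$ clipped to $[-\lambda,\lambda]$. The function $\psi$ increases away from zero, so where $|u|\le\lambda$,
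$$\psi(\tilde\eta-\eta_{\vartheta^\circ+\theta})\ge\tfrac12e^{-2\lambda}(\hat u-u)^2,\qquad(\hat u-u)^2\le4\lambda^2.$$
Elsewhere $(\hat u-u)^2\le4u^4/\lambda^2$. Using Lemma 5(c) to replace $\mu_{\vartheta^\circ+\theta}$ by $\mu_{\vartheta^\circ}$, and (21) for the fourth moment, we get
$$2e^{2\lambda}\mathcal R\ge\mathbb E\langle\mu_{\vartheta^\circ}(\hat u-u)^2\rangle-C\big\{\lambda^2\mathbb E|\theta|+\lambda^2\Pi(\Omega^c)+(p/n)^2/\lambda^2\big\}.$$
Here $\mathbb E|\theta|^2\lesssim p/n\lesssim\Lambda\rho$. By (16) and (22), the term in braces is $o(\rho)$, and $\lambda\to0$.

**Step 6: Apply van Trees' inequality.** The sample has Fisher information $n\mathbf H_{\vartheta^\circ+\theta}$. Apply the inequality with $v=\Phi(t,z)$ and integrate over $(t,z)$:
$$\mathbb E\langle\mu_{\vartheta^\circ}(\hat u-u)^2\rangle\ge\operatorname{tr}(\mathbf HJ^{-1}),\qquad J=J_\Pi+n\,\mathbb E\mathbf H_{\vartheta^\circ+\theta}.$$
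By (20) and Lemma 5(c), $\|J-J_0\|_1\le o(np_n)+Cnp\,\mathbb E|\theta|=o(np_n)$. Moreover, $J^{-1}\succeq J_0^{-1}-J_0^{-1}(J-J_0)J_0^{-1}$ and $\|J_0^{-1}\|\lesssim1/n$. Hence
$$\operatorname{tr}(\mathbf HJ^{-1})\ge\operatorname{tr}(\mathbf HJ_0^{-1})-o(\rho).$$
Combining this with (17) and (19) gives
$$\mathcal R\ge\frac{1-\epsilon'}{1+\epsilon}\,\mathcal P_n^\star-C\epsilon^{2\kappa}\rho-o(\rho),$$
uniformly over estimators. Let $n\to\infty$ and then $\epsilon\to0$. □

### C.6 Proof of Proposition 3

Let $q^0$ be (4) with $h_{0Z}$ set to zero. By (7),
$$q^0(K,M)=c_rK\int_0^1h_{00}^{1/(2r)}dt+c_sM\int_0^1\operatorname{tr}H_{ZZ}^{1/(2s)}dt.$$
With $q^0$ in (5), minimising over real $K,M>0$ gives $\mathcal S_n$ by elementary calculus. Rounding up costs $O(d/n)=o(\rho)$.

**(i)** Put $m_n=\min(K_n,M_n)$. If $r<s$, then $M_n=o(K_n)$. If $r>s$, then $K_n=o(dM_n)$. If $d\to\infty$, then $M_n=o(dM_n)$. In each case $m_n=o(p_n)$.

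Let $x_0=\sqrt{m_np_n}$ and $(K,M)\in\mathcal B(\Lambda_0)$. Removing $h_{0Z}$ is a change of rank at most two. By (T1), the range $x\le x_0$ contributes at most $2x_0=o(p_n)$ to $|q_\vartheta-q^0|$.

For $x>x_0$, one of the two blocks of $D(x)$ has entries at least $(x_0/(\Lambda_0m_n))^{2\kappa}$, which tends to infinity. Deleting that block makes the two integrands equal, and costs $o(p_n)$ in total by (T3). Thus $q_\vartheta=q^0+o(p_n)$ on $\mathcal B(\Lambda_0)$. The restriction (8) applies to both functions, so letting $\Lambda_0\to\infty$ proves (i).

**(ii)** The eigenvalues of $H_\vartheta^{-1}D(x)$ are $x^{2s}$ divided by those of $VH_\vartheta V$. The formula follows from (7).

Both $q_\vartheta$ and $q^0$ are homogeneous of degree one. After rescaling $(K,M)$ by $n^{1/(2s+1)}$, the ratio $\mathcal P_n/\mathcal S_n$ therefore converges to a ratio of two minima, each attained in $(0,\infty)^2$.

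The block-diagonal part of $A=VH_\vartheta V$ is the average of $A$ and its conjugate by $\operatorname{diag}(-1,I_d)$. These two matrices differ exactly when $h_{0Z}\ne0$. On positive definite matrices, $\operatorname{tr}A^{1/(2s)}$ is strictly concave for $s>1/2$, linear for $s=1/2$ and strictly convex for $s<1/2$. So $q_\vartheta<q^0$, $q_\vartheta=q^0$ or $q_\vartheta>q^0$ everywhere, respectively, and the minima are ordered in the same way. □

### C.7 Proof of Proposition 4

**Step 1: A feasible approximant.** Let $\mathcal C_a,\mathcal C_b$ be the projections of $\mathcal C_n$ on the baseline and effect coordinates. Put
$$\mathcal C^+=(2\mathcal C_a-\mathcal C_a)\times(2\mathcal C_b-\mathcal C_b).$$
This set is convex, compact and uniformly bounded. Each $v\in\mathcal C^+$ satisfies $|v^\top X|\le C+2|v_1^\top X|+|v_2^\top X|$ for some $v_1,v_2\in\mathcal C_n$. So (A2) extends to $\mathcal C^+$ with new constants.

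Take $\bar K=2K$ and $\bar M=2M$. The de la Vallée Poussin approximant
$$\theta^*=\big((2\sigma_{2K}-\sigma_K)a,\ (2\sigma_{2M}-\sigma_M)b\big)$$
takes values in $\mathcal C^+$. Its multipliers lie in $[0,1]$ and equal one up to frequencies $K$ and $M$. Hence $\delta^2:=\|\theta^*-\vartheta\|^2\lesssim K^{-2r}+M^{-2s}$.

**Step 2: A projected recursion.** Run the pilot recursion on half of the sample with steps $\gamma_i=\Gamma/i$. After each step, project onto the convex set of $\mathcal C^+$-valued $\theta$. On this set, (6) and (A2) give $\mathbb E|\Psi|^2\lesssim p$. By (9) and Lemma 5(a),
$$(\theta-\theta^*)^\top\bar\Psi(\theta)\ge\underline h|\theta-\theta^*|^2-C\delta|\theta-\theta^*|.$$
So $x_i=\mathbb E|\theta_i-\theta^*|^2$ is bounded and satisfies
$$x_i\le(1-\underline h\gamma_i)x_{i-1}+C\gamma_i\delta^2+C\gamma_i^2p.$$
For $\Gamma=\lceil2/\underline h\rceil$, induction gives $x_i\lesssim\delta^2+p/i$.

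**Step 3: Risk and adaptation.** We have $\mu\,\psi(\eta-\eta_0)\le\frac12\max(e^\eta,e^{\eta_0})(\eta-\eta_0)^2$. By (A2), the last iterate therefore has expected excess risk
$$O\{K^{-2r}+M^{-2s}+(K+Md)/n\}.$$
Apply Lemma 10 on the other half of the sample to all $(K,M,\Gamma)\in\{1,\dots,n\}^3$. The candidate with $K=\lceil K_n\rceil$, $M=\lceil M_n\rceil$ and $\Gamma=\lceil2/\underline h\rceil$ gives the bound $O(\rho_n)$. □
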